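# How Robust Can a Conjugate Posterior Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness a generalised posterior can obtain from $k$ running statistics. Consider a Gaussian mean that may lie anywhere in a range of length $R$, and a fraction $\varepsilon$ of outliers. The smallest worst-case bias of a unimodal conjugate posterior is of order $\varepsilon+R\varepsilon/k$. Without unimodality it is of order $\varepsilon+R\varepsilon^k$ for each fixed $k$. Matching the bias of the median up to a constant therefore takes linearly many statistics in $R$ in the first case, and logarithmically many in the second. The obstruction is a robustness budget that holds for every scalar model. It extends to log-concave posteriors in any dimension, including diffusion score matching posteriors with any robust weight.

## 1. Introduction

Bayesian online changepoint detection (BOCD; Adams & MacKay, 2007; Fearnhead & Liu, 2007) maintains a parameter posterior for every candidate segment of a data stream. It is fast when these posteriors are conjugate, but the classical conjugate posteriors are sensitive to outliers. Generalised posteriors can repair this, though the first such repair gave up conjugacy (Knoblauch et al., 2018).

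Altamirano, Briol and Knoblauch (2023) obtained both properties at once. Their $\mathcal D_m$-posterior, built on diffusion score matching, has closed-form updates and a bounded influence function. They argue that robustness and tractability need not be traded against each other.

Boundedness is a qualitative guarantee, however. Their weight $m$ is anchored at one parameter value, whereas a stream with changepoints visits several regimes that are unknown in advance. A single loss has to protect all of them. This suggests a question: *how robust can a posterior with $k$ running statistics be, simultaneously over a range of regimes?*

We show that a trade-off does exist, and that its size depends on whether the posterior may have separated modes. For a Gaussian mean in $[0,R]$ and small $\varepsilon$, the orders of magnitude are as follows.

| Posterior | Best worst-case bias | Statistics needed for bias $O(\varepsilon)$ |
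|---|---|---|
| $\mathcal D_m$, any robust $m$ | at least $R\varepsilon$ | unattainable as $R\to\infty$ |
| Conjugate and unimodal | $\varepsilon+R\varepsilon/k$ | $R$ |
| Conjugate | $\varepsilon+R\varepsilon^k$ (fixed $k$) | $1+\log R/\log(1/\varepsilon)$ |

There are two main contributions:

1. We prove that unimodal conjugate posteriors have a *robustness budget* linear in $k$, and that this order is attained.
2. We construct multimodal conjugate posteriors that need *exponentially fewer statistics*, and prove that their rate is optimal.

Section 2 gives background. Section 3 states the results, and Section 4 relates them to changepoint detection. The proofs are in the supplementary materials.

## 2. Background

### 2.1 Generalised Posteriors in BOCD

Let $\{P_\theta:\theta\in\Theta\}$ be a model on $\mathcal X$, with $\Theta=[0,R]^p$. A loss $\ell$, a prior $\pi$ and a learning rate $\omega>0$ define the generalised posterior (Bissiri et al., 2016)
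$$\pi(\theta\mid x_{1:T})\propto\pi(\theta)\exp\Big\{-\omega\sum_{t=1}^T\ell(\theta,x_t)\Big\}.$$
BOCD updates one such posterior per run-length. For a natural exponential family, Proposition 3.1 of Altamirano et al. (2023) shows that the $\mathcal D_m$-loss is, up to a term free of $\theta$,
$$\ell(\theta,x)=\theta^\top\Lambda(x)\theta+2\theta^\top\nu(x),\qquad\Lambda(x)\succeq0.\tag{1}$$
Only the running sums of $\Lambda$ and $\nu$ have to be stored.

### 2.2 Maximum Bias

Write $L_P(\theta)=\mathbb E_P\,\ell(\theta,X)$ and $M(P)=\arg\min_\Theta L_P$. We assume that $M(P)$ is always non-empty. For the losses below and a prior of full support, the posterior concentrates around $M(P)$ on a long segment drawn from $P$. Following Huber (1964), for $0<\varepsilon<1$ we define
$$b_\ell(\theta,\varepsilon)=\sup_Q\ \sup_{\theta'\in M((1-\varepsilon)P_\theta+\varepsilon Q)}\|\theta'-\theta\|_\infty,\qquad B_\ell(\varepsilon)=\sup_{\theta\in\Theta}b_\ell(\theta,\varepsilon),$$
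where $Q$ ranges over all distributions. The *sensitivity* at $\theta$ is $\gamma_\ell(\theta)=\limsup_{\varepsilon\to0}b_\ell(\theta,\varepsilon)/\varepsilon$. None of these quantities depends on $\pi$ or $\omega$. A loss is *Fisher consistent* if $M(P_\theta)=\{\theta\}$ for all $\theta$.

For a Gaussian mean and $\varepsilon\le1/4$, the median has bias $O(\varepsilon)$ whatever the value of $R$. This is our benchmark.

### 2.3 Robustness with Limited Memory

Existing guarantees for robust conjugate posteriors establish that an influence function is bounded (Matsubara et al., 2022; Altamirano et al., 2023; Bharti et al., 2026). The centring of the weight is known to matter, and Duran-Martin et al. (2024) and Laplante et al. (2025) recentre it at the current prediction. We know of no earlier bias lower bound that covers all conjugate losses of a given size.

Logarithmically small summaries are familiar elsewhere. Cormode & Muthukrishnan (2005) recover a majority item from bit counts, and Cai & Wei (2024) locate a Gaussian mean with a Gray code. The closest analogue of our separation is due to Lau & Scarlett (2026). For one-bit mean estimation, they show that non-adaptive threshold and interval queries have a sample cost linear in the range, while general queries localise the mean at logarithmic cost. They restrict the queries, whereas we allow arbitrary bounded statistics and restrict only the modes of the posterior.

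## 3. Methodology

We first define the class of posteriors. We then treat the unimodal and multimodal cases, and combine them into minimax rates.

### 3.1 Conjugate Losses

We call a loss *conjugate of order $k\ge1$* if, up to a term free of $\theta$,
$$\ell(\theta,x)=a_0(\theta)+a(\theta)^\top s(x),\qquad s:\mathcal X\to\mathbb R^k\text{ bounded and measurable}.\tag{2}$$
Its posterior is updated exactly by incrementing $T$ and $\sum_t s(x_t)$.

Requiring $s$ to be bounded excludes no robust posterior. If the posterior influence function is bounded in absolute value, then so is each difference $\ell(\theta,\cdot)-\ell(\theta',\cdot)$, and the statistics can be chosen among these differences.

A loss is *convex* if each $\ell(\cdot,x)$ is continuous and convex. Such losses give log-concave posteriors under a uniform prior. For $p=1$, a loss is *unimodal* if it is continuous in $\theta$ and $M(P)$ is an interval for every $P$. This condition concerns only global modes. It holds for convex losses, and for every continuous loss whose minimiser is always unique.

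### 3.2 A Robustness Budget for Unimodal Posteriors

Say that an interval $I$ is *protected at level $\varepsilon$* if there is a distribution $P$ such that $M((1-\varepsilon)P+\varepsilon Q)\subseteq I$ for all $Q$. Our central result limits the total protection available.

**Proposition 3.1.** *Let $p=1$, and let $\ell$ be unimodal and conjugate of order $k$. If disjoint intervals $I_1,\dots,I_N$ are protected at levels $\varepsilon_1,\dots,\varepsilon_N$, then*
$$\sum_{i=1}^N\varepsilon_i\le20(k+1).$$
*Consequently, for every model,*
$$B_\ell(\varepsilon)\ge\frac{R\varepsilon}{40(k+1)}\qquad\text{and}\qquad\int_0^R\frac{d\theta}{\gamma_\ell(\theta)}\le40(k+1).$$

The integral is a lower integral if $\gamma_\ell$ is not measurable. The proof is in Appendices B.1 and B.2. Since the last bound does not involve $R$, a loss can have sensitivity at most $\Gamma$ only on a set of length $O(k\Gamma)$. Tuning can move this set but cannot enlarge it beyond that bound.

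The same obstruction holds in any dimension.

**Proposition 3.2.** *Let $\theta\mapsto P_\theta$ be continuous in total variation, and let $\ell$ be convex and conjugate of order $k$. Then*
$$B_\ell(\varepsilon)\ge\frac{R\varepsilon}{8000\,p^2(k+1)}.$$

An interpolated median shows that the dependence on $k$ is correct.

**Proposition 3.3.** *Let $P_\theta=\mathcal N(\theta,1)$. For every $k\ge1$ there is a convex, Fisher consistent loss of order $k$ with $B_\ell(\varepsilon)\le3\varepsilon(1+8R/k)$ for all $\varepsilon\le1/4$.*

### 3.3 Multimodal Posteriors

Without unimodality, a much weaker packing bound remains.

**Proposition 3.4.** *For every model and every loss of order $k$, $B_\ell(\varepsilon)\ge\frac12R\,\varepsilon^{k/p}$.*

To attain it for $p=1$, we fold the parameter range into a long curve, as in the analogue codes of Shannon (1949). A fast rotation added to the curve makes the bias linear in $\varepsilon$.

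Fix integers $k,q\ge2$. Let $z:[0,q^{k-1}-1]\to\mathbb R^{k-1}$ move at unit speed along edges of the grid $\{0,\dots,q-1\}^{k-1}$, visiting each vertex once. The usual back-and-forth path does this. Extend $z$ to $\mathbb R$ by keeping it constant beyond each end. Put $h=\max\{20,R/(q^{k-1}-1)\}$ and $u=x/h$, and define
$$s(x)=\big((q+z_1(u))e^{iu},z_2(u),\dots,z_{k-1}(u)\big)\in\mathbb C\times\mathbb R^{k-2},\qquad\ell(\theta,x)=\|s(x)-\mathbb E_{P_\theta}s\|_2^2.\tag{3}$$
Expanding the square shows that this loss has order $k$.

**Proposition 3.5.** *Let $P_\theta=\mathcal N(\theta,1)$. The loss (3) is Fisher consistent, and*
$$B_\ell(\varepsilon)\le60h\varepsilon\qquad\text{for all }\varepsilon\le1/(160q).$$
*Moreover, suppose an adversary replaces at most $\varepsilon T$ of $T$ independent draws from $P_\theta$, and that $\varepsilon'=\varepsilon+\sqrt{\log(2k/\alpha)/T}\le1/(160q)$. Then, with probability at least $1-\alpha$, every minimiser of the empirical loss is within $60h\varepsilon'$ of $\theta$.*

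For contamination levels up to one half, the number of statistics can be identified with its leading constant. The construction uses the bit-count and Gray code ideas of Section 2.3. Let $Z\sim\mathcal N(0,1)$.

**Proposition 3.6.** *Let $P_\theta=\mathcal N(\theta,1)$ and $R\ge2$. There is a loss of order $\lceil\log_2R\rceil$ with $B_\ell(\varepsilon)\le8b$ whenever $(1-\varepsilon)\mathbb P(|Z|\le b)>1/2$. Conversely, if losses $\ell_R$ of order $k_R$ satisfy $\sup_RB_{\ell_R}(\varepsilon)<\infty$ for every $\varepsilon<1/2$, then $k_R\ge(1-o(1))\log_2R$.*

This last loss resolves $\theta$ only to a cell of length at most one. Under a uniform prior its posterior is a product of $k$ Bernoulli laws, so it can be normalised and sampled in $O(k)$ operations.

### 3.4 Minimax Rates

**Theorem 3.7.** *Let $P_\theta=\mathcal N(\theta,I_p)$, $R\ge1$ and $\varepsilon\le1/4$, and let $k$ be a multiple of $p$.*

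*(a) Over convex losses of order $k$, and also over unimodal ones when $p=1$,*
$$\inf_\ell B_\ell(\varepsilon)\asymp\varepsilon+R\varepsilon/k,$$
*with constants depending only on $p$.*

*(b) Over all losses of order $k$,*
$$\tfrac13\big(\varepsilon+R\varepsilon^{k/p}\big)\le\inf_\ell B_\ell(\varepsilon)\le1200\,\varepsilon+R(320\,\varepsilon)^{k/p}.$$

*Both upper bounds are attained by Fisher consistent losses.*

## 4. Implications for Changepoint Detection

**Choice of $m$.** When $\Lambda$ and $\nu$ are bounded, the loss (1) is convex and has order $p(p+3)/2$. On any cube of side $R$ in the interior of the natural parameter space, Proposition 3.2 gives
$$B_\ell(\varepsilon)\ge\frac{R\varepsilon}{4000\,p^2(p+1)(p+2)}.$$
This holds for every exponential family, weight and anchor. The proof uses only minimisers in the interior of the cube, so it does not matter whether the prior is truncated to it.

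**Where the modes split.** Let $p=1$, let the model be continuous in total variation, and let $\ell$ be a continuous loss of order $k$ with $B_\ell(\varepsilon)<R\varepsilon/(40(k+1))$. Apply Proposition 3.1 with sample space $\Theta$, model $\{\delta_\vartheta\}$ and statistics $\vartheta\mapsto\mathbb E_{P_\vartheta}s$. It shows that $M(P)$ is disconnected for some mixture $P$ of model distributions, which can be taken finite by Carathéodory's theorem. Such mixtures describe outlier-free windows that span several segments. Any continuous loss that beats the budget therefore has separated global modes on a window of this kind.

**Scope.** Like the guarantee of Altamirano et al. (2023), our results concern the parameter posterior rather than the run-length posterior. The order $k$ measures memory and the size of an update. It does not measure the cost of the predictive integral, which for (3) requires quadrature. Adaptively recentred updates depend on the order of the data and are not of the form (2). Our constants are not optimised, and we report no experiments.

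## 5. Conclusion

Robustness and conjugacy are compatible, but robustness across many regimes costs memory. The cost is linear in the range if the posterior has a single global mode, and logarithmic otherwise. No choice of diffusion matrix avoids this.

Two questions remain. One is whether uniqueness of minimisers can replace convexity in Proposition 3.2. The other is the exact base of the exponential in Theorem 3.7(b) at a fixed $\varepsilon$.

# Supplementary Materials

Appendix A translates the problem into convex geometry, and Appendix B contains the proofs.

## A. Background

Let $K$ be the closed convex hull of $s(\mathcal X)$. After removing affinely dependent statistics, we may assume that $K\subset\mathbb R^k$ has non-empty interior. Reducing $k$ only strengthens the lower bounds. If no statistic remains, then $M(P)$ does not depend on $P$ and the bounds are immediate.

The function $L_P$ depends on $P$ only through $y=\mathbb E_Ps\in K$. We write $L_y=a_0+a^\top y$ and $M(y)$ accordingly. Every point of $\operatorname{int}K$ equals $\mathbb E_Qs$ for some finitely supported $Q$. The $\varepsilon$-contaminations of $P$ therefore realise every point of
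$$(1-\varepsilon)\mathbb E_Ps+\varepsilon\operatorname{int}K.\tag{4}$$
If $\ell$ is continuous in $\theta$, then so are $a_0$ and $a$, and $y\mapsto M(y)$ has a closed graph.

A *copy of $K$ of ratio $\varepsilon$* is a translate of $\varepsilon K$ contained in $K$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

## B. Theoretical Results

### B.1 Two Geometric Lemmas

The first lemma uses the volume of a truncated cone as a potential. Up to a constant, its logarithm is the barrier function studied by Güler (1996).

**Lemma B.1.** *If $0<h_0\le\dots\le h_J$ are affine functions on $K$, then*
$$\prod_{i=1}^J\max_K\frac{h_i}{h_{i-1}}\le\Big(\max_K\frac{h_J}{h_0}\Big)^{k+1}.$$

*Proof.* Let $C\subset\mathbb R^{k+1}$ be the cone over $K\times\{1\}$, and extend each $h_i$ linearly. The set $D_i=\{v\in C:h_i(v)\le1\}$ is a pyramid with apex $0$ and base $F_i=\{v\in C:h_i(v)=1\}$. It has finite positive volume, and $D_i\subseteq D_{i-1}$.

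Let $\lambda_i=\max_Kh_i/h_{i-1}$, and choose $v\in C$ with $h_{i-1}(v)=1$ and $h_i(v)=\lambda_i$. The pyramid with base $F_i$ and apex $v$ lies in $D_{i-1}\cap\{h_i\ge1\}$. Comparing heights, its volume is $(\lambda_i-1)\operatorname{vol}D_i$. Hence $\operatorname{vol}D_{i-1}\ge\lambda_i\operatorname{vol}D_i$. Multiply these inequalities and use $D_0\subseteq(\max_Kh_J/h_0)D_J$. ∎

**Lemma B.2.** *Let $K_1,\dots,K_N$ be copies of $K$ of ratios $\varepsilon_i\in(0,1)$. Let $f_1\le\dots\le f_{N-1}$ be non-zero affine functions on $K$, with $f_i\ge0$ on $K_i$ and $f_i\le0$ on $K_{i+1}$. Then $\sum_i\varepsilon_i\le18(k+1)+3$.*

*Proof.* Put $n=k+1$, $u_i=\max_Kf_i$ and $l_i=-\min_Kf_i$. Both are positive because the copies have interior. The sequence $u_i$ is non-decreasing and $l_i$ is non-increasing. Let $b$ be the first index with $u_b\ge l_b$, or $b=N$ if there is none. It suffices to show that
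$$\sum_{b<i<N}\varepsilon_i\le9n.\tag{5}$$
Indeed, the same argument applied to $-f_{b-1}\le\dots\le-f_1$ bounds the sum over $1<i<b$, and the indices $1,b,N$ contribute at most $3$.

Assume $b<N$, and scale all the functions by one constant so that $u_b=1$. Then $f_i\ge-1$ and $u_i\ge1$ for $i\ge b$. Fix $b<i<N$. The oscillation of an affine function on $K_i$ is $\varepsilon_i$ times its oscillation on $K$. This gives two facts:

- Since $-1\le f_{i-1}\le0$ on $K_i$, we have $\varepsilon_iu_{i-1}\le1$.
- Since $f_i\ge0$ on $K_i$, some point of $K_i$ has $f_i\ge\varepsilon_iu_i$ and $f_{i-1}\le0$.

Set $h_i=2+f_i$ and $\Delta_i=\log(1+\varepsilon_iu_i/2)$. The second fact gives $\max_Kh_i/h_{i-1}\ge e^{\Delta_i}$. Let $w_j=\exp(-n^{-1}\sum_{b<i\le j}\Delta_i)$, so that $w_b=1$. Lemma B.1 applied to $h_b,\dots,h_j$ yields
$$1/w_j\le2+u_j\le3u_j.$$

If $\varepsilon_iu_i\le1$, then $\Delta_i\ge\varepsilon_iu_i/3$, and
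$$n(w_{i-1}-w_i)=nw_i(e^{\Delta_i/n}-1)\ge w_i\Delta_i\ge\varepsilon_i/9.$$
If $\varepsilon_iu_i>1$, then $e^{-\Delta_i}\le2/3$, and the first fact gives
$$n(w_{i-1}-w_i)=nw_{i-1}(1-e^{-\Delta_i/n})\ge w_{i-1}(1-e^{-\Delta_i})\ge\frac1{9u_{i-1}}\ge\varepsilon_i/9.$$
Summing over $i$ telescopes and proves (5). ∎

### B.2 Proof of Proposition 3.1

We show that unimodality produces the functions required by Lemma B.2. The ordering and rescaling arguments in Steps 2 and 3 adapt ideas from property elicitation (Lambert et al., 2008; Finocchiaro & Frongillo, 2018).

*Step 1: copies.* Order the intervals from left to right, and let $P_i$ witness the protection of $I_i$. Fix $c\in\operatorname{int}K$ and $\delta\in(0,1)$, and put
$$K_i=(1-\varepsilon_i)\mathbb E_{P_i}s+\varepsilon_i\big(\delta c+(1-\delta)K\big)\subset\operatorname{int}K.$$
This is a copy of ratio $(1-\delta)\varepsilon_i$. The set $M_i=\bigcup_{y\in K_i}M(y)$ is compact, and it lies in $I_i$ by (4). Let $\alpha_i=\max M_i$ and $\beta_i=\min M_{i+1}$, so that $\alpha_i<\beta_i\le\alpha_{i+1}$. Define the affine function
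$$f_i(y)=L_y(\beta_i)-L_y(\alpha_i).$$

*Step 2: signs.* We claim that if $y\in\operatorname{int}K$ has a minimiser in $[0,\alpha_i]$, then $f_i(y)\ge0$.

Choose $y'\in K_{i+1}$ with $\beta_i\in M(y')$. Since $\alpha_i\notin M(y')$, we have $f_i(y')<0$. Let $y_\lambda=(1-\lambda)y+\lambda y'$. Consider the set of $\lambda$ for which $M(y_\lambda)$ meets $[0,\alpha_i]$, and the set for which it meets $[\alpha_i,R]$. These sets are closed, non-empty and cover $[0,1]$, so they share a point $\lambda$.

As $M(y_\lambda)$ is an interval, it contains $\alpha_i$. Hence $\lambda<1$ and $(1-\lambda)f_i(y)+\lambda f_i(y')\ge0$, which proves the claim.

Symmetrically, $f_i(y)\le0$ if $y$ has a minimiser in $[\beta_i,R]$. In particular, $f_i$ is non-zero, $f_i\ge0$ on $K_i$, and $f_i\le0$ on $K_{i+1}$. It therefore takes both signs on $K$.

*Step 3: monotonicity.* If $y\in\operatorname{int}K$ and $f_i(y)>0$, then every minimiser of $L_y$ is below $\beta_i\le\alpha_{i+1}$. Thus $f_{i+1}(y)\ge0$. The convex set $\{(f_i(y),f_{i+1}(y)):y\in\operatorname{int}K\}$ therefore misses the open quadrant $\{(v,w):v>0>w\}$.

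Separating the two sets gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda f_i\le\lambda'f_{i+1}$ on $K$. Both coefficients are positive, because both functions take both signs. After successive positive rescalings, $f_1\le\dots\le f_{N-1}$. Apply Lemma B.2 and let $\delta\to0$ to obtain $\sum_i\varepsilon_i\le18(k+1)+3\le20(k+1)$.

*Step 4: consequences.* Let $B>B_\ell(\varepsilon)$. The intervals of radius $B_\ell(\varepsilon)$ around the points $0,2B,4B,\dots$ of $\Theta$ are disjoint and protected at level $\varepsilon$. There are at least $R/(2B)$ of them, which gives the bias bound.

For the integral, let $E_1,\dots,E_J\subset(0,R)$ be disjoint compact sets with $1/\gamma_\ell>g_j>0$ on $E_j$. For $\theta\in E_j$ and all small $r$, the interval $[\theta-r,\theta+r]$ is protected at level $g_jr$. By Vitali's covering theorem, almost all of $E_j$ is covered by a disjoint family of such intervals. They can be taken so short that families for different $j$ do not meet. The budget then gives $\sum_jg_j|E_j|\le40(k+1)$. Taking the supremum over the $E_j$ and $g_j$ completes the proof. ∎

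### B.3 Proof of Proposition 3.2

We find a short protected segment at almost every interior point, and then apply the budget along lines. Let $B>B_\ell(\varepsilon)$, $r=16pB$ and $\kappa=\varepsilon/(1-\varepsilon)$. We may assume $2r<R$, since otherwise $B$ already satisfies the bound.

The functions $a_0$ and $a$ are linear combinations of finitely many convex functions $\ell(\cdot,x)$, so they are differentiable almost everywhere. At a point of differentiability $\theta\in(r,R-r)^p$, put
$$\rho_j=\sup_x|\partial_j\ell(\theta,x)|,\qquad\rho=\max_j\rho_j.$$
We have $\rho>0$. Otherwise $\theta$ would minimise $L_{P_\vartheta}$ for $\vartheta=\theta+Be_1$, contradicting the choice of $B$. Let $E_j$ be the measurable set of such $\theta$ with $\rho_j=\rho$. Fix $\theta\in E_j$, and choose $x^*$ and $e=\pm e_j$ with $g:=\partial_e\ell(\theta,x^*)\ge\rho/2$.

*Balancing the outlier.* The correspondence
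$$\vartheta\mapsto\theta+\vartheta-M\big((1-\varepsilon)P_\vartheta+\varepsilon\delta_{x^*}\big)$$
maps the cube $\theta+[-B,B]^p$ to non-empty convex subsets of that cube, and it has a closed graph. By Kakutani's theorem it has a fixed point $\vartheta$. Then $\theta$ minimises the contaminated loss, so
$$\nabla L_{P_\vartheta}(\theta)=-\kappa\nabla\ell(\theta,x^*).$$
The function $L_{P_\vartheta}$ has a minimiser within $2B$ of $\theta$. By convexity,
$$L_{P_\vartheta}(\theta+re)\ge\min L_{P_\vartheta}\ge L_{P_\vartheta}(\theta)-2Bp\kappa\rho=L_{P_\vartheta}(\theta)-r\kappa\rho/8.$$

*A protected segment.* For an arbitrary $Q$, let $F=L_{P_\vartheta}+\frac\kappa2\ell(\cdot,x^*)+\frac\kappa8L_Q$. The last two displays and convexity give
$$\partial_eF(\theta)\le\kappa\Big(-\frac g2+\frac\rho8\Big)<0,\qquad F(\theta+re)-F(\theta)\ge r\kappa\Big(-\frac\rho8+\frac g2-\frac\rho8\Big)\ge0.$$
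On the line through $\theta$ in direction $e$, all minimisers of $F$ thus lie between $\theta$ and $\theta+re$. After normalisation, the weight of $Q$ in $F$ is $\kappa/(8+5\kappa)\ge\varepsilon/8$. For the loss restricted to this line, the segment is protected at level at least $\varepsilon/8$.

*Counting.* By Proposition 3.1, a line in direction $e_j$ contains at most $160(k+1)/\varepsilon$ disjoint segments of this kind. Every such segment meets a member of a maximal disjoint family. The line therefore meets $E_j$ in length at most $480r(k+1)/\varepsilon$.

The sets $E_j$ cover almost all of $(r,R-r)^p$, so Fubini's theorem gives $R-2r\le480pr(k+1)/\varepsilon$. Hence $R\le8000p^2(k+1)B/\varepsilon$. Let $B\downarrow B_\ell(\varepsilon)$. ∎

### B.4 Proof of Proposition 3.3

First let $k\ge2$. Take equally spaced knots $0=t_1<\dots<t_k=R$, and set $h=1+4R/(k-1)$. Define
$$s_j(x)=\tfrac12-\Phi\Big(\frac{x-t_j}{\sqrt{h^2-1}}\Big),\qquad\mu_j(\theta)=\mathbb E_{P_\theta}s_j=\tfrac12-\Phi\Big(\frac{\theta-t_j}h\Big).$$
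On $[t_j,t_{j+1}]$, the function $\lambda=-\mu_j/(\mu_{j+1}-\mu_j)$ increases from $0$ to $1$. On that interval put
$$\psi(\theta,x)=(1-\lambda(\theta))s_j(x)+\lambda(\theta)s_{j+1}(x).$$
Since $s_j\le s_{j+1}$, the function $\psi$ is continuous and non-decreasing in $\theta$. Also $|\psi|\le1/2$ and $\mathbb E_{P_\theta}\psi(\theta,X)=0$. The loss $\ell(\theta,x)=\int_0^\theta\psi(t,x)\,dt$ is convex and has order $k$.

Let $\theta_0$ be the true parameter, and suppose $\theta=\theta_0+3\varepsilon h\in\Theta$. Then $\mathbb E_{P_{\theta_0}}\psi(\theta,X)$ is a convex combination of two terms of the form
$$\mu_j(\theta_0)-\mu_j(\theta)=\Phi(v)-\Phi(v-3\varepsilon),\qquad|v|\le1/4.$$
Each is at least $3\varepsilon\varphi(1)>0.72\varepsilon$. Every contaminated loss thus has derivative at least $\frac34(0.72\varepsilon)-\varepsilon/2>0$ at $\theta$. The symmetric argument applies at $\theta_0-3\varepsilon h$. Hence the bias is at most $3\varepsilon h$.

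For $k=1$, take $h=1+4R$ and $\psi(\theta,x)=\Phi(\theta/h)-\Phi(x/\sqrt{h^2-1})$. A contaminated minimiser $\theta'$ satisfies $|\Phi(\theta'/h)-\Phi(\theta_0/h)|\le\varepsilon$. Since $\varphi(1/4)>1/3$, the bias is again at most $3\varepsilon h$.

In both cases $h\le1+8R/k$. Letting $\varepsilon\to0$ gives Fisher consistency. ∎

### B.5 Proof of Proposition 3.4

Let $n=\lfloor\varepsilon^{-k/p}\rfloor$, and consider the $(n+1)^p$ parameters in $(R/n)\{0,\dots,n\}^p$. The corresponding sets (4) lie in $K$ and have total volume $(n+1)^p\varepsilon^k\operatorname{vol}K>\operatorname{vol}K$. Two of them intersect. Two parameters at distance at least $R/n$ thus have contaminations with the same expected loss, and $B_\ell(\varepsilon)\ge R/(2n)$. ∎

### B.6 Proof of Proposition 3.5

Write $\mu(t)=\mathbb E_{P_{ht}}s$ for $t\in[0,R/h]$. In all norms, the complex entry counts as one coordinate, measured by its modulus. The proposition follows from a deterministic statement.

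**Claim.** *Suppose $\|y-\mu(t)\|_\infty\le\eta q\le1/40$ and $\|y-\mu(t')\|_2\le\|y-\mu(t)\|_2$. Then $\Delta:=|t'-t|\le15\eta$.*

Put $D=\mu(t')-\mu(t)$ and $d=z(t')-z(t)$. Expanding the squares gives
$$\|D\|_2^2\le2\eta q\|D\|_1.\tag{6}$$

*The path.* The map $z$ is $1$-Lipschitz in $\|\cdot\|_1$, and each $z(t)$ has at most one non-integer coordinate. Disjoint grid edges are at $\|\cdot\|_\infty$-distance at least one. So if $\|d\|_\infty<1$, the two points lie on the same or consecutive edges, and $\Delta\le2\|d\|_\infty$.

*The noise.* Let $W=Z/h$, so that $\mathbb E|W|\le0.05$. Then $\chi=\mathbb Ee^{iW}$ has $|\chi|\ge0.95$. We can write $\mu_1(t)=e^{it}\rho(t)$, where
$$\rho(t)=\mathbb E\big[(q+z_1(t+W))e^{iW}\big].$$
The function $\rho$ is $1$-Lipschitz and satisfies $|\rho(t)-\chi(q+z_1(t))|\le0.05$. In particular $|\rho|\ge0.9q$. For the other coordinates,
$$\sum_{j\ge2}|D_j-d_j|\le0.1,\qquad\sum_{j\ge2}|D_j|\le\Delta.$$

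*Coarse localisation.* Split $\|D\|_1$ into three parts:

- The first coordinate, together with the at most two others where $d_j$ is not an integer, contributes at most $2\|D\|_2$.
- The remaining coordinates with $d_j=0$ contribute at most $0.1$.
- All others have $|D_j|\ge1/2$, and contribute at most $2\|D\|_2^2$.

By (6), $20\|D\|_2^2\le2\|D\|_2+0.1+2\|D\|_2^2$, which forces $\|D\|_2\le0.15$. Hence $|d_j|\le0.25$ for $j\ge2$. Also
$$|\chi||d_1|\le\big||\rho(t')|-|\rho(t)|\big|+0.1\le|D_1|+0.1\le0.25.$$
It follows that $\|d\|_\infty\le0.3$ and $\Delta\le0.6$.

*Fine localisation.* For such $\Delta$ we have $|e^{it'}-e^{it}|\ge0.98\Delta$. As $q\ge2$,
$$|D_1|\ge0.9q(0.98\Delta)-\Delta\ge q\Delta/3.$$
Thus $\|D\|_1\le|D_1|+\Delta\le\frac52|D_1|$, and (6) gives $|D_1|\le5\eta q$. Therefore $\Delta\le15\eta$, which proves the claim.

Minimising $L_y$ is the same as minimising $\|y-\mu(\theta/h)\|_2$. Every coordinate of $s$ has modulus at most $2q$, so $\varepsilon$-contamination moves its mean by at most $4q\varepsilon$. The claim with $\eta=4\varepsilon$ gives the bias bound, and $\eta=0$ gives Fisher consistency.

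For the sample version, apply Hoeffding's inequality to the $k$ real coordinates. With probability at least $1-\alpha$, the clean sample mean of $s$ is within $4q\sqrt{\log(2k/\alpha)/T}$ of $\mu(t)$ in $\|\cdot\|_\infty$. The replacements add at most $4q\varepsilon$. Now use the claim with $\eta=4\varepsilon'$. ∎

### B.7 Proof of Proposition 3.6

Let $k=\lceil\log_2R\rceil$. Divide $[0,R]$ into $2^k$ half-open cells of length $w\le1$, closing the last. Label them by the reflected Gray code $g\in\{0,1\}^k$, and clip observations to $[0,R]$. Let $\ell(\theta,x)$ be the Hamming distance between $g(\theta)$ and $g(x)$. It is affine in $g(x)$, so it has order $k$. Since every label occurs, a minimiser agrees with every bit value that has probability above $1/2$.

Under any contamination of $P_{\theta_0}$, the interval $J=[\theta_0-b,\theta_0+b]\cap[0,R]$ has clipped mass above $1/2$. Take the least $j\ge0$ with $2^jw\ge2b$. The hypothesis forces $b>1/4$, so $2^jw\le4b$. If $j\ge k$, then $R\le4b$ and we are done.

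Otherwise, the leading $k-j$ bits form the Gray code of blocks of $2^j$ cells. The interval $J$ lies within two adjacent blocks, whose labels differ in one bit. Every minimiser shares their other leading bits, so it lies in one of these two blocks. The bias is at most $2\cdot2^jw\le8b$.

For the converse, Proposition 3.4 gives
$$k_R\ge\frac{\log\big(R/(2B_{\ell_R}(\varepsilon))\big)}{\log(1/\varepsilon)}.$$
Divide by $\log_2R$, let $R\to\infty$, and then let $\varepsilon\uparrow1/2$. ∎

### B.8 Proof of Theorem 3.7

*Lower bounds.* We first recall Huber's two-point argument. The laws $P_0$ and $P_{2\varepsilon e_1}$ are within total variation distance $\varepsilon$. The maximum of their densities, multiplied by $1-\varepsilon$, therefore has mass at most one. So they have a common $\varepsilon$-contamination, and every loss has $B_\ell(\varepsilon)\ge\varepsilon$. Combining this with Propositions 3.1, 3.2 and 3.4 gives both lower bounds.

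*Upper bounds.* Summing one-dimensional losses of order $k/p$ over the coordinates reduces the problem to $p=1$. Part (a) is then Proposition 3.3. That proposition also gives (b) when $k=1$. When $\varepsilon>1/320$, (b) follows from the trivial bound $B_\ell(\varepsilon)\le R$.

In the remaining case, take $q=\lfloor1/(160\varepsilon)\rfloor\ge\max\{2,1/(320\varepsilon)\}$ in Proposition 3.5. Then $h\le20+2Rq^{1-k}$, and
$$B_\ell(\varepsilon)\le1200\,\varepsilon+120\,\varepsilon R(320\,\varepsilon)^{k-1}\le1200\,\varepsilon+R(320\,\varepsilon)^k.$$
∎
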